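# Hierarchical Clustering of Graphons: Optimal Statistical and Computational Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate, in merge distortion, for estimating the cluster tree of a graphon. For piecewise Hölder graphons of any smoothness $\alpha>0$, observed through a graph with $n$ vertices and edge probabilities at most $\rho$, the rate is $(\log n/(n\rho))^{\alpha/(2\alpha+1)}$. The same rate is optimal for estimating the edge probabilities entrywise. Our estimator writes each vertex as a diffuse combination of other vertices, averages the graph accordingly, and applies single linkage. A convex relaxation runs in polynomial time and attains the rate $n^{-\alpha/(2\alpha+2)}$ on dense graphs. Under the partite planted clique conjecture, no polynomial-time method has a better exponent. For Lipschitz graphons, where neighborhood smoothing yields the exponent $1/6$, the two exponents are $1/3$ and $1/4$.

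## 1. Introduction

Networks usually contain groups at several resolutions, and hierarchical clustering is the standard way to display them. To call a hierarchy correct, one needs a population object that it estimates. For points drawn from a density, that object is Hartigan's cluster tree [15]. Accuracy is measured by the merge distortion [10], and rates of convergence are well understood [6, 22].

Eldridge, Belkin, and Wang [11] built the corresponding theory for graphs sampled from a graphon. They defined the graphon cluster tree and showed that it can be estimated consistently for piecewise Lipschitz graphons. The optimal rate has, to our knowledge, remained open. The difficulty is that merge distortion is a maximum over pairs of vertices, so a single misplaced vertex can make it large. Their estimator is based on neighborhood smoothing [23], which finds vertices whose rows are within mean squared distance $O((\log n/n)^{1/2})$. For Lipschitz rows, this gives a uniform error of order $(\log n/n)^{1/6}$.

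In this paper we compare rows directly in the uniform norm, which leads to the optimal rate.

**Contributions.** We prove three results.

i) The minimax rate is $(\log n/(n\rho))^{\alpha/(2\alpha+1)}$ for every smoothness $\alpha>0$ and every sparsity level with $n\rho\ge C\log n$. When $n\rho=O(\log n)$, no estimator is uniformly consistent.

ii) A polynomial-time estimator attains the larger of this rate and $(n\rho)^{-\alpha/(2\alpha+2)}$.

iii) For dense graphs, the latter exponent is optimal in polynomial time under the partite planted clique conjecture. For sparse graphs we give weaker evidence, in the form of a matching bound for low-degree tests.

**Related work.** Minimax rates for graphon estimation in mean squared error are known [14, 16], as are low-degree lower bounds for that loss [19]. Mean squared error does not control individual vertices. The row-wise lower bound of [23] lets the pieces of the graphon shrink with $n$, whereas they are fixed here and in [11]. Entrywise rates for nonlinear factor models have been obtained under the additional assumption that nearby rows have nearby latent positions [13]. Chen and Xu [7] identified the statistical and convex-programming thresholds for planted partitions, and our two error terms correspond to those thresholds. Expressing data points as combinations of one another is familiar from subspace clustering [12] and synthetic controls [1]. Our results differ from this literature in two ways:

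- They hold for every pair of vertices, without assumptions on rank, eigengaps, or identifiability of the latent positions.
- The combinations fitted in the first stage need not consist of similar vertices. We show that any well-fitting family of combinations detects all large differences between rows.

**Paper outline.** Section 2 defines the model and the loss. Section 3 introduces self-representation and proves the key inequality. Section 4 constructs the estimator, and Section 5 gives the main theorems. Longer proofs are in the appendix.

## 2. Preliminaries

A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Fix $\rho\in(0,1]$, draw $x_1,\dots,x_n$ independently and uniformly from $[0,1]$, and put $P_{ij}=\rho W(x_i,x_j)$ for all $i,j\in[n]$. We observe only the adjacency matrix $A$. It is symmetric with zero diagonal, and given the $x_i$, its entries above the diagonal are independent Bernoulli variables with means $P_{ij}$. Write $E=A-P$. The largest absolute entry of a matrix is $\|\cdot\|_{\max}$, and its spectral norm is $\|\cdot\|_{\rm op}$.

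Let $\alpha,L>0$ and $q=\lceil\alpha\rceil-1$. A function $f$ on an interval is *$(\alpha,L)$-smooth* if its derivatives of orders $1,\dots,q$ are bounded by $L$ and
$$|f^{(q)}(x)-f^{(q)}(x')|\le L|x-x'|^{\alpha-q}.$$
A graphon belongs to $\mathcal W(\alpha,L,\ell)$ if $[0,1]$ can be partitioned into intervals of length at least $\ell$, called *pieces*, on which every section $W(\cdot,y)$ is $(\alpha,L)$-smooth. The pieces are unknown. The setting of [11] is $\alpha=\rho=1$. The constants $c,C>0$ depend only on $\alpha,L,\ell$ unless stated otherwise, and may change from line to line.

The *merge height* of $x$ and $y$ is
$$M(x,y)=\sup_{x=z_0,z_1,\dots,z_k=y}\ \min_{1\le t\le k}W(z_{t-1},z_t),$$
where the supremum is over finite chains with $k\ge1$. In [11], the cluster tree is encoded by a function called the *mergeon*, defined up to null sets. The two definitions agree.

**Proposition 2.1.** *For $W\in\mathcal W(\alpha,L,\ell)$, the function $M$ equals the mergeon of $W$ almost everywhere.*

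A *tree* $\mathcal T$ is a family of nonempty subsets of $[n]$, called clusters, that contains $[n]$ and in which any two members are nested or disjoint. It has at most $2n$ clusters. Let $\mathcal T(i,j)$ be the smallest cluster containing $i$ and $j$, and put $M_{ij}=M(x_i,x_j)$. The *merge distortion* [11] is
$$\operatorname{dist}(\mathcal T)=\max_{i\ne j}\Big(M_{ij}-\min_{k\ne l\in\mathcal T(i,j)}M_{kl}\Big).$$

We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded by $B$ and with total variance at most $V$, exceeds $\sqrt{2Vt}+Bt$ in absolute value with probability at most $2e^{-t}$.

### 2.1. Single linkage

For a symmetric matrix $Q$ and $i\ne j$, let $\mathrm{SL}(Q)_{ij}$ be the maximum, over paths from $i$ to $j$ in the complete graph, of the smallest entry of $Q$ along the path. Let $\mathcal T_Q$ consist of the connected components of the graphs $\{ij:Q_{ij}\ge\lambda\}$, for all $\lambda\in\mathbb R$.

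Single linkage is nonexpansive [4]. A method that factors through it can therefore be analyzed through its first factor. This device is used in [5] to prove stability and in [11] to prove consistency. We need a quantitative version.

**Proposition 2.2.** *Let $W\in\mathcal W(\alpha,L,\ell)$ and $n\ge C$. With probability at least $1-n^{-2}$, every symmetric $Q$ satisfies*
$$\max_{i\neq j}|\mathrm{SL}(Q)_{ij}-M_{ij}|\le\delta\qquad\text{and}\qquad\operatorname{dist}(\mathcal T_Q)\le2\delta,$$
*where $\delta=\|Q-P/\rho\|_{\max}+C(\log n/n)^{\min(\alpha,1)}$.*

*Proof.* Cut the pieces into intervals of length between $3\log n/n$ and $6\log n/n$. With the stated probability, each contains a sample point. Given a chain from $x_i$ to $x_j$, replace each interior point by a sample point in the same interval, and erase loops. The smallest link decreases by at most $2L(6\log n/n)^{\min(\alpha,1)}$. Conversely, every path of sample points is a chain. Finally, replacing $P/\rho$ by $Q$ changes the value of any path by at most $\|Q-P/\rho\|_{\max}$. This proves the first bound.

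For distinct $k,l\in\mathcal T_Q(i,j)$ we have $\mathrm{SL}(Q)_{kl}\ge\mathrm{SL}(Q)_{ij}$. Hence $M_{kl}\ge M_{ij}-2\delta$. ∎

## 3. Self-representation

Fix an integer $K\in[n]$ and a number $b\ge1$. The set of *diffuse vectors* is
$$\mathcal V=\{v\in\mathbb R^n:\|v\|_1\le1,\ \|v\|_\infty\le1/K\}.$$
Write $\mathcal V_S$ for those supported in $S\subseteq[n]$. These sets are convex and symmetric. Thus a matrix with columns in $b\mathcal V_S$ maps the unit $\ell_1$ ball into $b\mathcal V_S$.

The two *halves* of $[n]$ are $\{1,\dots,\lfloor n/2\rfloor\}$ and its complement. For an $n\times n$ matrix $Q$, let $Q_S$ be the matrix obtained by setting the entries outside $S\times S$ to zero.

*(R) Self-representation.* We say that $P$ is *$(K,b,\beta)$-self-representing* if, for each half $S$, there is an $n\times n$ matrix $R$ with all columns in $b\mathcal V_S$ such that
$$\|P-PR\|_{\max}\le\beta\qquad\text{and}\qquad\|R_S\|_{\rm op}\le b.$$

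In words, every vertex behaves like a diffuse combination of vertices from either half.

**Example 3.1 (Block models).** Suppose that $P_{ij}$ depends only on the communities of $i$ and $j$, and that every community has at least $K$ members in each half. Let column $i$ of $R$ be uniform on the members of $S$ in the community of $i$. Then (R) holds with $b=1$ and $\beta=0$, whatever the number of communities and their connection probabilities.

For smooth graphons, local polynomial weights play the same role.

**Proposition 3.2.** *Let $W\in\mathcal W(\alpha,L,\ell)$ and $b=6\lceil\alpha\rceil^2$. There is $C_1=C_1(\alpha)\ge1$ such that, if $C_1\log n\le K\le\ell n$, then with probability at least $1-n^{-2}$ the matrix $P$ is $(K,b,\beta)$-self-representing with*
$$\beta=(1+b)L\rho\,(2K/n)^\alpha.$$

### 3.1. Detecting differences between rows

The matrix $R$ depends on the latent positions, and we do not try to recover it. We look for a matrix $Z$ that represents $P$ in a weaker norm, one that can be estimated from the graph. Define
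$$\|Q\|_\square=\max_{v,w\in\mathcal V}|v^\top Qw|,\qquad
\|Q\|_\diamond=\min_{Q=Q_1+Q_2}\Big(\|Q_1\|_{\max}+\frac{\|Q_2\|_{\rm op}}K\Big).$$
The first is a cut norm at scale $K$, and the second is a tractable upper bound for it. Let $\mathcal Z_S$ be the set of matrices $Z=Z_S$ with all columns in $b\mathcal V_S$. For $Z\in\mathcal Z_S$,
$$\|Q_S\|_\square\le\|Q\|_\square\le\|Q\|_\diamond\le\|Q\|_{\max},\qquad\|QZ\|_\square\le b\|Q\|_\square.\tag{1}$$
The second inequality holds because $\|v\|_2^2\le1/K$ on $\mathcal V$.

The next statement is the key step. If $Z$ fits in the weak norm, then its columns detect every large entry of $Pv$, including for vectors $v$ that are not diffuse.

**Proposition 3.3.** *Let $P$ be symmetric and $(K,b,\beta)$-self-representing, and let $S$ be a half. Suppose that $Z\in\mathcal Z_S$ satisfies $\|P_S-P_SZ\|_\square\le\gamma$. Then, for every $v\in\mathbb R^n$,*
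$$\|Pv\|_\infty\le b\,\|Z^\top Pv\|_\infty+b^2(3\beta+\gamma)\|v\|_1.$$

*Proof.* Assume $\|v\|_1=1$ and fix $j\in[n]$. With $R$ as in (R), put
$$r=Re_j,\qquad v'=Rv,\qquad w=r-Zr.$$
Then $r,v'\in b\mathcal V_S$. The vector $w$ is supported in $S$, and $\|w\|_1\le b+b^2\le2b^2$. We have
$$v^\top Pe_j=v^\top P(e_j-r)+(v-v')^\top Pw+v'^\top Pw+v^\top PZr,$$
and we bound the four terms in absolute value.

The first is at most $\beta$. The second is at most $2b^2\beta$, since $P$ is symmetric and $\|P(v-v')\|_\infty\le\beta$. The third equals $v'^\top(P_S-P_SZ)r$, so it is at most $b^2\gamma$. The fourth is at most $b\|Z^\top Pv\|_\infty$. ∎

## 4. The estimator

Let $\|\cdot\|$ be either $\|\cdot\|_\square$ or $\|\cdot\|_\diamond$. We call the resulting estimators *exact* and *relaxed*, respectively.

*(S1) Fit each half.* For each half $S$, using only $A_S$, choose $Z\in\mathcal Z_S$ minimizing $\|A_S-A_SZ\|$.

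*(S2) Represent the other half.* For each $i\notin S$, choose $u_i\in b\mathcal V_S$ minimizing $\|Z^\top A(e_i-u_i)\|_\infty$.

*(S3) Average and link.* After treating both halves, put $\hat P_{ij}=u_i^\top Au_j$. Return the tree $\hat{\mathcal T}=\mathcal T_{\hat P}$ and the heights $\hat M=\mathrm{SL}(\hat P)/\rho$.

For the relaxed estimator, (S1) is a semidefinite program and (S2) is a linear program. Solving them to additive accuracy $1/n$ suffices, so this estimator runs in polynomial time.

**Proposition 4.1.** *Let $P$ be a fixed symmetric $(K,b,\beta)$-self-representing matrix with entries in $[0,\rho]$, and suppose $\rho K\ge\log n$. There is an absolute constant $C$ such that, with probability at least $1-Cn^{-2}$, the exact estimator satisfies*
$$\|\hat P-P\|_{\max}\le Cb^6\Big(\beta+\sqrt{\frac{\rho\log n}K}\Big),$$
*and the relaxed estimator satisfies*
$$\|\hat P-P\|_{\max}\le Cb^6\Big(\beta+\sqrt{\frac{\rho\log n}K}+\frac{\sqrt{n\rho}}K\Big).$$

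*Proof.* Put $\eta=\|E\|_\square$ for the exact estimator and $\eta=\|E\|_{\rm op}/K$ for the relaxed one. In both cases $\|E\|_\square\le\eta$. Let $\xi$ be the maximum of $\|Z^\top Ee_i\|_\infty$ over both halves $S$ and all $i\notin S$. Set $\Delta=\beta+\eta+\xi$. We first prove the deterministic bound
$$\|\hat P-P\|_{\max}\le21b^5\Delta.\tag{2}$$

The matrix $R_S$ is feasible in (S1), and
$$A_S-A_SR_S=(P-PR)_S+E_S-E_SR_S.$$
The right side has norm at most $\beta+2b\eta$. This follows from (1) in the exact case and from $\|R_S\|_{\rm op}\le b$ in the relaxed case. By the optimality of $Z$ and (1),
$$\|P_S-P_SZ\|_\square\le\|A_S-A_SZ\|_\square+\|E_S-E_SZ\|_\square\le\beta+4b\eta.\tag{3}$$

Now fix $i\notin S$. Every $u\in b\mathcal V_S$ satisfies $\|Z^\top E(e_i-u)\|_\infty\le\xi+b^2\eta$. The vector $Re_i$ is feasible in (S2), and $\|Z^\top P(e_i-Re_i)\|_\infty\le b\beta$. By the optimality of $u_i$,
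$$\|Z^\top P(e_i-u_i)\|_\infty\le b\beta+2(\xi+b^2\eta)\le2b^2\Delta.$$
Apply Proposition 3.3 with (3) to $v=e_i-u_i$, for which $\|v\|_1\le2b$. We obtain
$$\|P(e_i-u_i)\|_\infty\le2b^3\Delta+8b^4\Delta\le10b^4\Delta.$$
This holds for every $i\in[n]$. Since
$$\hat P_{ij}-P_{ij}=u_i^\top Eu_j+(u_i-e_i)^\top Pu_j+e_i^\top P(u_j-e_j),$$
the error is at most $b^2\eta+10(b+1)b^4\Delta$, which proves (2). If the programs are solved to accuracy $1/n$, the same argument applies with $\beta+1/n$ in place of $\beta$. This is harmless because $1/n\le\sqrt{\rho\log n/K}$.

It remains to bound $\eta$ and $\xi$. The extreme points of $\mathcal V$ have exactly $K$ nonzero entries, each equal to $\pm1/K$, so there are at most $(2n)^K$ of them. For two such points $v,w$, the diagonal of $E$ contributes at most $\rho/K$ to $|v^\top Ew|$. The rest is
$$\sum_{i<j}(v_iw_j+v_jw_i)E_{ij},$$
whose terms are bounded by $2/K^2$ and have total variance at most $2\rho/K^2$. Bernstein's inequality with $t=4K\log(2n)$, a union bound, and $\rho K\ge\log n$ give $\|E\|_\square\le C\sqrt{\rho\log n/K}$ with probability at least $1-n^{-2}$.

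For the spectral norm we use [17, Theorem 5.2]: if edges are independent with probabilities at most $\rho$, and $n\rho\ge\log n$, then $\|A-\mathbb EA\|_{\rm op}\le C\sqrt{n\rho}$ with probability at least $1-n^{-2}$. The diagonal of $P$ adds at most $\rho$.

Finally, $Z$ depends only on $A_S$, so it is independent of the edges between $S$ and its complement. Given $Z$, each entry of $Z^\top Ee_i$ with $i\notin S$ is a sum of independent centered terms. They are bounded by $b/K$ and have total variance at most $b^2\rho/K$. Bernstein's inequality with $t=4\log n$ and a union bound give $\xi\le Cb\sqrt{\rho\log n/K}$ with probability at least $1-2n^{-2}$. Substituting into (2) completes the proof. ∎

## 5. Optimal rates for the graphon cluster tree

Define
$$r_n=\Big(\frac{\log n}{n\rho}\Big)^{\frac{\alpha}{2\alpha+1}},\qquad r_n'=\max\Big\{r_n,\ (n\rho)^{-\frac{\alpha}{2\alpha+2}}\Big\}.$$
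Our main theorem identifies $r_n$ as the minimax rate.

**Theorem 5.1.** *Fix $\alpha,L>0$ and $\ell\in(0,1]$, and let $b=6\lceil\alpha\rceil^2$. There are $c,C>0$ such that the following hold for all $n\ge C$ and $\rho\in(0,1]$.*

*(a) Suppose $n\rho\ge C\log n$. For every $W\in\mathcal W(\alpha,L,\ell)$, with probability at least $1-1/n$, the exact estimator with $K=\lceil nr_n^{1/\alpha}\rceil$ satisfies*
$$\operatorname{dist}(\hat{\mathcal T})+\max_{i\ne j}|\hat M_{ij}-M_{ij}|+\rho^{-1}\|\hat P-P\|_{\max}\le Cr_n.$$

*(b) Statement (a) holds for the polynomial-time relaxed estimator with $r_n'$ in place of $r_n$.*

*(c) There is $W\in\mathcal W(\alpha,L,1)$, depending on $n$ and $\rho$, for which every estimator $\mathcal T$ has $\operatorname{dist}(\mathcal T)\ge c\min(1,r_n)$ with probability at least $1-1/n$.*

The lower bound holds even if the estimator knows $W$ and outputs no heights. By Proposition 2.2, it also shows that $r_n$ is optimal for entrywise estimation of $P/\rho$. When $C\log n\le n\rho\le(\log n)^{2\alpha+2}$ we have $r_n'=r_n$, so the minimax rate is then attained in polynomial time.

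One family of graphons explains both rates. Fix an odd $C^\infty$ function $g:\mathbb R\to[-1,1]$, supported in $[-1,1]$, with $\{g=1\}=[1/4,3/4]$. For $0<h\le1/8$, put
$$\varphi(x)=g\Big(\frac{x-1/4}h\Big),\qquad\psi(x)=g\Big(\frac{x-3/4}h\Big),$$
$$W_{h,\varepsilon}(x,y)=\tfrac12+\varepsilon\big(\varphi(x)\psi(y)+\psi(x)\varphi(y)\big).\tag{4}$$
Each section is a constant plus a rescaled copy of $g$ of amplitude at most $\varepsilon$. Hence there is $c_0=c_0(\alpha,L)\in(0,1/4]$ such that $W_{h,\varepsilon}\in\mathcal W(\alpha,L,1)$ whenever $0<\varepsilon\le c_0h^\alpha$.

This graphon hides a cluster of order $nh$ vertices at height $\varepsilon$ above the background. Placing all its members correctly requires $n\rho h\varepsilon^2\gtrsim\log n$. Its signal exceeds the spectral norm of the noise only when $n\rho h^2\varepsilon^2\gtrsim1$. With $\varepsilon\asymp h^\alpha$, these conditions give the two rates.

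**Remark 5.2 (Unknown smoothness).** Suppose that only $\rho$ and an upper bound on $\alpha$ are known. Choose $b$ and $C_1$ for that bound, and let $K$ range over the powers of two in $[C_1\log n/\rho,\,n]$. By Propositions 3.2 and 4.1, with high probability
$$\|\hat P_K-P\|_{\max}\le C\rho(K/n)^\alpha+s(K)$$
for all such $K\le\ell n$, where $s$ is known and decreasing. Lepski's rule [18] selects the largest $\hat K$ with $\|\hat P_{\hat K}-\hat P_K\|_{\max}\le4s(K)$ for all $K\le\hat K$. Let $K_*\le\ell n$ be the largest grid value at which the first term is at most the second. Then $\hat K\ge K_*$, and the error is at most $6s(K_*)$. The rates in (a) and (b) are therefore unchanged.

### 5.1. Limits of polynomial-time methods

We use the following form of the partite planted clique conjecture of Brennan and Bresler [2]. Divide $2N$ vertices into $2\kappa$ known parts of equal size. Under the null hypothesis, the graph is $G(2N,1/2)$. Under the alternative, one uniformly random vertex is chosen from each part, and all edges among the chosen vertices are added.

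*(PC) Partite planted clique.* Fix $\delta>0$. Along any sequence with $N\to\infty$ and $\kappa\le N^{1/2-\delta}$, no randomized polynomial-time test has error probabilities whose sum is eventually at most $2/3$.

**Theorem 5.3.** *Assume (PC). Let $\rho=1$ and $a>\alpha/(2\alpha+2)$. No randomized polynomial-time estimator satisfies $\mathbb P(\operatorname{dist}(\mathcal T)\le n^{-a})\ge1/2$ for all large $n$ and all $W\in\mathcal W(\alpha,L,1)$.*

Thus, under (PC), there is a polynomial gap between the statistical and computational rates at every smoothness, and the relaxed estimator has the best possible exponent.

We have no such reduction for polynomially small $\rho$. The next result is unconditional and covers sparse graphs, but it concerns only low-degree tests.

**Proposition 5.4.** *Let $n\rho\ge1$, $h=\frac18(n\rho)^{-1/(2\alpha+2)}$, and $\varepsilon=ch^\alpha$ with $c\le c_0$ sufficiently small. Let $\mathbb P$ and $\mathbb Q$ be the laws of $A$ under $W_{h,\varepsilon}$ and under the constant graphon $1/2$. Every polynomial $f$ in the entries of $A$ of degree at most $n^{\alpha/(\alpha+1)}/64$ satisfies*
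$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

By contrast, any estimator of the merge heights with error below $\varepsilon/2$ would distinguish $\mathbb P$ from $\mathbb Q$.

## 6. Conclusion

The cluster tree of a piecewise $\alpha$-smooth graphon can be estimated at the rate $(\log n/(n\rho))^{\alpha/(2\alpha+1)}$ and no faster. On dense graphs, the optimal polynomial-time exponent is $\alpha/(2\alpha+2)$, conditionally on (PC). Both upper bounds come from Proposition 3.3, which turns a fit in a cut norm into control of every entry.

Two questions about the computational bound remain. One is whether the ordinary planted clique conjecture suffices for Theorem 5.3. The other is whether Proposition 5.4 can be replaced by a reduction in the sparse case.

## Appendix A. Deferred proofs

### A.1. Proof of Proposition 2.1

We recall the definitions of [11]. A set of positive measure is *connected at level $\lambda$* if it cannot be split into two sets of positive measure between which $W<\lambda$ almost everywhere. The clusters at level $\lambda$ are the essentially maximal sets that are connected at all lower levels. A mergeon $M'$ is a function for which $\{M'\ge\lambda\}$ is, up to a null set, the union of $U\times U$ over these clusters $U$.

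Fix $\lambda$. The relation $M(x,y)>\lambda$ partitions $\{x:M(x,x)>\lambda\}$ into classes. Since $W$ is continuous on products of pieces, each class is relatively open in the pieces. There are therefore countably many classes, each of positive measure.

Split a class $U$ into two measurable sets between which $W<\lambda$ almost everywhere. If $z,z'\in U$ and $W(z,z')>\lambda$, then $W>\lambda$ on a product of neighborhoods of $z$ and $z'$ in their pieces. Both neighborhoods must lie, up to null sets, on one and the same side of the split. That side is preserved along chains, and countably many such neighborhoods cover $U$. Hence the other side is null, and $U$ is connected at level $\lambda$. It follows that $M'\ge\lambda$ almost everywhere on $\{M>\lambda\}$.

Conversely, $W\le\lambda$ on every pair that does not lie in a common class. A cluster at a level $\lambda'>\lambda$ is connected at level $(\lambda+\lambda')/2$, so it lies in one class up to a null set. Thus $M>\lambda$ almost everywhere on $\{M'\ge\lambda'\}$. Letting $\lambda,\lambda'$ range over the rationals gives $M=M'$ almost everywhere. ∎

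### A.2. Proof of Proposition 3.2

Cut the pieces into at most $n$ intervals of length between $K/n$ and $2K/n$. Fix such an interval $J$ and a half $S$, and put $\nu=|S||J|\ge K/3$.

Let $\pi(x)\in\mathbb R^{q+1}$ list the Legendre polynomials of degrees $0,\dots,q$, orthonormal for the uniform probability measure on $J$. Its first coordinate is $1$, and $\|\pi(x)\|_2^2\le(q+1)^2$ on $J$. The matrix
$$\Gamma=\sum_{k\in S:\ x_k\in J}\pi(x_k)\pi(x_k)^\top$$
has expectation $\nu I$. Each of its entries is a sum of independent terms bounded by $(q+1)^2$, with total variance at most $(q+1)^4\nu$. If $C_1$ is large, Bernstein's inequality gives $\|\Gamma-\nu I\|_{\rm op}\le\nu/2$ for all $J$ and both halves, with probability at least $1-n^{-2}$. On this event, the first diagonal entry shows that at most $3\nu/2$ vertices of $S$ lie in $J$.

For $i\in[n]$ with $x_i\in J$, define
$$R_{ki}=\pi(x_k)^\top\Gamma^{-1}\pi(x_i)\qquad(k\in S,\ x_k\in J),$$
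and let the other entries of column $i$ be zero. Then $|R_{ki}|\le2(q+1)^2/\nu\le b/K$, and the column has $\ell_1$ norm at most $3(q+1)^2\le b$. The matrix $R_S$ is block diagonal with least-squares projections as blocks, so $\|R_S\|_{\rm op}\le1$.

Moreover, $\sum_kR_{ki}\pi(x_k)=\pi(x_i)$, so these weights reproduce polynomials of degree at most $q$. By Taylor's theorem, every section $W(\cdot,x_j)$ is within $L(2K/n)^\alpha$ of such a polynomial on $J$. Hence
$$|P_{ji}-(PR)_{ji}|\le(1+b)L\rho(2K/n)^\alpha.\qquad∎$$

### A.3. Proof of Theorem 5.1

*Upper bounds.* Let $r$ be $r_n$ in part (a) and $r_n'$ in part (b), so that $K=\lceil nr^{1/\alpha}\rceil$. We have $K\ge n^{2\alpha/(2\alpha+1)}$. For large $C$, it follows that $C_1\log n\le K\le\ell n$ and
$$\frac{\log n}{\rho K}\le r_n^2\le1.$$
Proposition 3.2 gives (R) with $\beta\le C\rho r$. In part (b) we also have
$$\frac{\sqrt{n\rho}}{\rho K}\le(n\rho)^{-\frac12+\frac1{2\alpha+2}}\le r_n'.$$
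Applying Proposition 4.1 conditionally on the latent positions gives $\|\hat P-P\|_{\max}\le C\rho r$. Since $(\log n/n)^{\min(\alpha,1)}\le r_n$, Proposition 2.2 gives the other two bounds. The total failure probability is $O(n^{-2})$.

*Lower bound.* For the graphon (4), let
$$I_1=[\tfrac14-h,\tfrac14+h],\qquad I_2=[\tfrac34-h,\tfrac34+h],\qquad B_1=\{\varphi=1\},\qquad B_0=[0,h/2].$$
Both $B_0$ and $B_1$ have length $h/2$, and $B_0$ is disjoint from $I_1\cup I_2$. Call a vertex *active* if its position lies in $I_1\cup I_2$.

**Claim A.1.** *Suppose that at least two vertices lie in $B_1$ and that $\operatorname{dist}(\mathcal T)<\varepsilon$. Then some cluster of $\mathcal T$ contains all vertices in $B_1$ and contains only active vertices.*

*Proof.* Let $i\ne j$ lie in $B_1$. A chain through a point with $\psi=1$ shows that $M_{ij}\ge\frac12+\varepsilon$. If $k$ is inactive, then $W(x_k,\cdot)\equiv\frac12$, so $M_{ik}\le\frac12$. Hence $k\notin\mathcal T(i,j)$. For fixed $i$, the clusters $\mathcal T(i,j)$ with $j$ in $B_1$ are nested, and the largest has the required properties. ∎

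Put $\zeta=2\alpha/(2\alpha+1)$. Choose $c_1\in(0,c_0]$ with $2c_1^2\le\zeta/2$, and take
$$h=\tfrac18\min(1,r_n)^{1/\alpha},\qquad\varepsilon=c_1h^\alpha.$$
Then $nh\ge n^\zeta/8$ and $n\rho h\varepsilon^2\le\frac18c_1^2\log n$.

Let $F$ be the set of vertices in $B_0\cup B_1$. By Chernoff bounds, except with probability $3e^{-cnh}$, the following hold: $|F|\ge nh/2$, at most $4nh$ vertices lie in $I_2$, and at least two vertices lie in $B_1$.

Condition on $F$ and on all positions outside $F$, and assume the first two properties. The labels $\omega_i=\mathbf 1\{x_i\in B_1\}$, for $i\in F$, are independent fair bits. The only edges whose law depends on $\omega_i$ join $i$ to vertices in $I_2$. The problem of guessing $\omega$ is therefore a product of $|F|$ independent binary testing problems. In each, the Kullback–Leibler divergence between the two hypotheses is at most
$$4nh\cdot\frac{(\rho\varepsilon)^2}{(\rho/2)(1-\rho/2)}\le16n\rho h\varepsilon^2\le\frac\zeta2\log n.$$

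For two equally likely hypotheses with divergence $D$, every test errs with probability at least $\frac14e^{-D}$ [21, Lemma 2.6]. The optimal success probabilities of independent problems multiply. Thus any guess of the whole vector $\omega$ succeeds with probability at most
$$\big(1-\tfrac14n^{-\zeta/2}\big)^{n^\zeta/16}\le\exp(-n^{\zeta/2}/64).$$

Given a tree, we can guess $\omega$ by choosing a uniformly random cluster and intersecting it with $F$. Under the hypotheses of Claim A.1, this succeeds with probability at least $1/(2n)$. Therefore
$$\mathbb P(\operatorname{dist}(\mathcal T)<\varepsilon)\le2n\exp(-n^{\zeta/2}/64)+3e^{-cnh}\le1/n$$
for large $n$. Since $\varepsilon=c_18^{-\alpha}\min(1,r_n)$, this proves (c). ∎

### A.4. Proof of Theorem 5.3

Suppose that such an estimator exists. We transform a planted clique instance into a graph whose law is close to that of a sample from (4). The conversion to Gaussians follows Ma and Wu [20], and the use of rotations to spread the signal follows [2, 3].

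*Parameters.* Choose a rational $\theta$ with
$$\frac1{2\alpha+2}<\theta<\min\Big\{\frac a\alpha,\frac1{\alpha+1}\Big\}.$$
Let $N\to\infty$ through powers of two. Choose integer powers of two $p\asymp N^{-\theta}$ and $m\asymp N^{\alpha\theta}$. With $\Phi$ the standard normal distribution function, put
$$\kappa=\frac{pN}m,\qquad n=\frac N{512},\qquad h=\frac p4,$$
$$T=4\sqrt{\log N},\qquad\mu=\frac1{2T},\qquad\varepsilon=\Phi\Big(\frac\mu m\Big)-\frac12.$$
Then $\kappa\asymp N^{1-(1+\alpha)\theta}$, and this exponent lies in $(0,1/2)$. Also $\varepsilon\asymp N^{-\alpha\theta}/\sqrt{\log N}$. For large $N$, it follows that $h\le1/8$ and $n^{-a}<\varepsilon\le c_0h^\alpha$.

Call the first $\kappa$ parts of the instance *left* and the others *right*. Each part has $m/p$ vertices. Divide it into *blocks* of $m$ vertices. Every block contains at most one clique vertex.

*Step 1: Gaussian entries.* Let $f_t$ be the density of $\mathcal N(t,1)$ conditioned on $[-T,T]$. On this interval, $f_\mu/f_0\le e^{1/2}(1+o(1))<2$, so $2f_0-f_\mu$ is a density. For each left–right pair, independently draw $X_{ij}$ from $f_\mu$ if the edge is present, and from $2f_0-f_\mu$ otherwise.

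Given the clique, the entries are independent, with density $f_\mu$ on clique pairs and $f_0$ elsewhere. Removing the truncation changes the joint law by at most $2N^2e^{-(T-1)^2/2}=o(1)$ in total variation. We may therefore assume
$$X=\mu zz'^\top+\Xi,$$
where $\Xi$ has independent standard normal entries and $z,z'$ indicate the clique vertices on the two sides. Under the null hypothesis, $z=z'=0$.

*Step 2: Rotation.* Let $H$ be the block diagonal orthogonal matrix whose blocks are $m\times m$ Hadamard matrices divided by $\sqrt m$. Let $Y$ be the matrix of signs of $HXH^\top$.

Define $\sigma$ to be $\sqrt m\,Hz$ on the left and $\sqrt m\,Hz'$ on the right. Then $\sigma_i=\pm1$ on blocks containing a clique vertex, and $\sigma_i=0$ elsewhere. Since $H\Xi H^\top$ has the law of $\Xi$, the entries of $Y$ are independent given the clique, with
$$\mathbb EY_{ij}=2\Phi(\mu\sigma_i\sigma_j/m)-1=2\varepsilon\sigma_i\sigma_j.$$

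*Step 3: A smooth graphon.* Draw an ordered sample of $n$ of the $2N$ vertices without replacement. Give each an independent weight $s_i$ distributed as $g(U)$, where $U$ is uniform on $[-1,1]$. Independently join each sampled left–right pair with probability $(1+s_is_jY_{ij})/2$, and each pair on the same side with probability $1/2$.

Label the vertices by their order in the sample and run the estimator on this graph. Declare that a clique is present if some cluster has at least $nh/4$ vertices and meets at most $2\kappa$ blocks.

All steps take polynomial time. Only the signs of the rotated entries are used, and those entries have bounded densities. Hence $O(\log N)$ bits of precision reproduce the output law up to $o(1)$ in total variation.

*Under the alternative.* Say that a vertex has type 1 if it is on the left and $\sigma_i\ne0$, type 2 if it is on the right and $\sigma_i\ne0$, and type 0 otherwise. Types 1 and 2 each make up a fraction $\kappa m/(2N)=2h$ of the vertices.

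By [8, Theorem 4], if an urn has $N'$ balls of $k$ types, the type sequences of $n$ draws with and without replacement differ by at most $2kn/N'$ in total variation. Here this is $3/512<0.01$. Up to that error, the sampled types have the same law as the memberships of $x_1,\dots,x_n$ in $I_1$, $I_2$, and the rest of $[0,1]$.

Since $g$ is odd, the products $s_i\sigma_i$ at vertices of nonzero type are independent copies of $g(U)$. This is also the law of $\varphi(x_i)$ given $x_i\in I_1$, and of $\psi(x_i)$ given $x_i\in I_2$. Given the types and these products, the edges are independent. Their probabilities are
$$\tfrac12+\varepsilon(s_i\sigma_i)(s_j\sigma_j)$$
between types 1 and 2, and $\frac12$ otherwise. Thus, given the types, the graph has exactly the conditional law generated by $W_{h,\varepsilon}$.

In the graphon model, at least $nh/4$ vertices lie in $B_1$ with probability $1-o(1)$. The estimator has distortion below $\varepsilon$ with probability at least $1/2$. By Claim A.1, in the reduction it returns a cluster of at least $nh/4$ vertices, all of nonzero type, with probability at least $0.49-o(1)$. Such a cluster meets at most $2\kappa$ blocks, so the test detects the clique.

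*Under the null hypothesis.* The entries of $Y$ are independent fair signs. The graph given to the estimator is therefore $G(n,1/2)$ and is independent of the ordered sample.

Any $2\kappa$ blocks contain a fraction $p\le1/2$ of the vertices. A given cluster of size at least $nh/4=\kappa m/8192$ lies within them with probability at most $2^{-\kappa m/8192}$. A union bound over clusters and sets of blocks bounds the probability of a false alarm by
$$2n(2N)^{2\kappa}\,2^{-\kappa m/8192}+o(1)=o(1),$$
because $m/\log N\to\infty$.

The two error probabilities sum to at most $0.51+o(1)$, contradicting (PC). ∎

### A.5. Proof of Proposition 5.4

We use the overlap calculation that is standard for spiked matrices; see [9]. Put $p=\rho/2$. The polynomials
$$\chi_G=\prod_{ij\in G}\frac{A_{ij}-p}{\sqrt{p(1-p)}},$$
indexed by edge sets $G$, form an orthonormal basis under $\mathbb Q$. Write $\varphi_i=\varphi(x_i)$ and $\psi_i=\psi(x_i)$. Then $\mathbb E_{\mathbb P}\chi_G=\mathbb E\prod_{ij\in G}a_{ij}$, where
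$$a_{ij}=\sqrt\lambda\,(\varphi_i\psi_j+\psi_i\varphi_j),\qquad\lambda=\frac{\rho^2\varepsilon^2}{p(1-p)}\le4\rho\varepsilon^2.$$
We have $nh^2\ge n^{\alpha/(\alpha+1)}/64$. By the Cauchy–Schwarz inequality, it suffices to show that
$$\sum_{|G|=k}(\mathbb E_{\mathbb P}\chi_G)^2\le2^{-k}\qquad(1\le k\le nh^2).\tag{5}$$

Let primes denote an independent copy of the latent positions, and put
$$\Lambda=\sum_{i,j\in[n]}a_{ij}a'_{ij}=2\lambda\big(\langle\varphi,\varphi'\rangle\langle\psi,\psi'\rangle+\langle\varphi,\psi'\rangle\langle\psi,\varphi'\rangle\big).$$
Expanding $\mathbb E\Lambda^k$ gives a sum of squares, in which each term on the left of (5) appears at least $k!$ times.

Each of the four inner products is a sum of independent centered variables, bounded by $1$, with total variance at most $4nh^2$. Integrating Bernstein's inequality bounds its $L^{2k}$ norm by $C(\sqrt{knh^2}+k)\le2C\sqrt{knh^2}$. Hölder's inequality and $k!\ge(k/e)^k$ now give
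$$\frac{\mathbb E\Lambda^k}{k!}\le(C'n\rho h^2\varepsilon^2)^k\le(C'c^2)^k,$$
with $C'$ absolute. This proves (5) for small $c$. ∎
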